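# Incentive Compatible Resource Allocation Without Money Under Private Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $M$ divisible resources to $N$ strategic agents without payments, when each agent privately knows both its value and its demand for every resource. The standard incentive compatible (IC) benchmark is the Partial Allocation mechanism of Cole et al. (2013), which gives every agent a $1/e$ fraction of its proportionally fair (PF) utility. That mechanism needs homogeneous utilities and is no longer IC once demands are private. Our main result is a deterministic, exactly IC mechanism that attains a constant fraction of the optimal Nash social welfare for all separable concave utilities, independently of $N$ and $M$.

We also determine the worst-case trade-off between exploitability and individual fairness. No deterministic IC mechanism guarantees every agent more than a $1/N+1/M$ fraction of its PF utility. For every $\alpha\in(0,1]$, the least relative exploitability at which the fraction $\alpha$ can be guaranteed in markets of all sizes is exactly $\alpha$.

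## 1 Introduction

A supplier that cannot charge for its resources must still learn who needs them. It would like the allocation to have high Nash social welfare (NSW), and it would like truthful reporting to be in every agent's interest. The **PF mechanism** maximizes NSW but can be manipulated. The **Partial Allocation (PA) mechanism** (Cole et al., 2013) deters manipulation by withholding part of each agent's PF bundle.

Zeng et al. (2025) consider agents that report a value and a *demand* for each resource, the demand being the quantity beyond which the resource is useless to them. They train a neural mechanism to trade NSW against *exploitability*, the gain from the best misreport. They treat PF and PA as the two ends of this trade-off.

In this model, however, PA is not IC. An agent can inflate its demand so that the withheld part is one it never wanted (Section 2.1). This leaves two basic questions. (i) Does any exactly IC mechanism retain a constant fraction of the optimal NSW? (ii) How much exploitability must be accepted to give *every* agent a fixed fraction of its PF utility? We answer both, for agents of equal weight. Our **main contributions** are as follows.

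- We construct the **Serial Menu mechanism**. It is deterministic, exactly IC, and approximates the optimal NSW within an absolute constant for all separable concave utilities (Theorem 1). To our knowledge, no such guarantee was known even for linear utilities with demands. Equal division guarantees only $1/N$.

- We show that the agent-by-agent guarantee of PA cannot be recovered by any deterministic IC mechanism. When resources are numerous, equal division is asymptotically optimal in this respect (Theorem 2).

- We find the exact frontier between these extremes. Guaranteeing every agent an $\alpha$ fraction of its PF utility requires relative exploitability $\alpha-o(1)$ (Theorem 2), and a truncated form of PA achieves $\alpha$ (Theorem 3).

### 1.1 Related Work

**Resource allocation without payment:** Cole et al. (2013) prove that PA is IC and gives each agent $1/e$ of its PF utility when utilities are homogeneous of degree one. Reading the retained fraction as a probability, as Abebe et al. (2020) do for matching, gives truthfulness in expectation. Such a lottery can leave an agent with nothing, in which case the realized NSW is zero. For a single resource with private demands, the uniform rule is IC (Sprumont, 1991). Brânzei et al. (2022) obtain a factor 2 for concave utilities at Nash equilibria of the Trading Post game, which is not a truthful mechanism.

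**Approximate incentive compatibility:** With linear utilities, misreporting to PF can at most double an agent's utility (Chen et al., 2012). Bei et al. (2023) interpolate between PF and PA for additive utilities. They also show that PA fails to be IC in cake cutting, for a reason related to ours. Zeng et al. (2023; 2025) explore the trade-off with private demands by learning from samples.

**Separable concave utilities:** Market equilibria for this class are PPAD-hard to approximate (Deligkas et al., 2024). Garg et al. (2025) show that NSW maximization nevertheless has a substitutes structure, and our Lemma 4 is in that spirit. Neither paper considers misreports.

**Techniques:** We borrow report-independent offers from auction design (Goldberg et al., 2006), the serial rule from cost sharing (Moulin and Shenker, 1992), and budget multipliers from pacing (Conitzer et al., 2022). Limiting each user to a multiple of the unused capacity appears in buffer management (Choudhury and Hahne, 1998). Our main new step is a stability result (Proposition 1) that makes separately computed offers jointly feasible.

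**Organization.** Section 2 sets up the problem. Section 3 describes the Serial Menu mechanism. Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries & Problem Formulation

There are $N\ge2$ agents and $M$ resources, each normalized to unit supply. An allocation is a nonnegative array $a$ with $\sum_i a_{i,m}\le1$ for all $m$. Agent $i$ has a *separable concave* utility
$$u_i(a_i)=\sum_{m=1}^M u_{i,m}(a_{i,m}),$$
which is not identically zero. Each $u_{i,m}$ is continuous, concave and nondecreasing, vanishes at $0$, and is extended as a constant beyond $1$. We write $u'_{i,m}$ for its right derivative.

The *thresholded linear* utilities of Zeng et al. (2025) are the case $u_{i,m}(y)=v_{i,m}\min\{y,x_{i,m}\}$, with value $v_{i,m}$ and demand $x_{i,m}$. We allow all nonnegative values and demands.

**Definition 1 (Mechanism).** A mechanism $f$ is a deterministic map from reported profiles $u=(u_1,\dots,u_N)$ to allocations.

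Our mechanisms never assign units of zero reported marginal utility, so they never exceed reported demands.

**Definition 2 (Nash Social Welfare).** We use the geometric mean $\operatorname{NSW}(a)=\big(\prod_i u_i(a_i)\big)^{1/N}$. A PF allocation $a^\star$ is a maximizer, chosen to contain no units of zero marginal utility. The PF utilities $U_i=u_i(a_i^\star)$ are unique. A mechanism has *individual guarantee* $\alpha$ if $u_i(f_i(u))\ge\alpha U_i$ for all $u$ and $i$.

**Definition 3 (Exploitability).** Let
$$\operatorname{expl}_i(f,u)=\sup_{\tilde u_i}u_i\big(f_i(\tilde u_i,u_{-i})\big)-u_i\big(f_i(u)\big).$$
The mechanism has *relative exploitability at most* $\epsilon$ if $\operatorname{expl}_i(f,u)\le\epsilon\,u_i(f_i(u))$ for all $u$ and $i$. It is IC if this holds with $\epsilon=0$.

### 2.1 PA Mechanism Has a Non-Zero Exploitability

Let $U_j^{-i}$ be the PF utility of agent $j$ when agent $i$ is absent. PA gives agent $i$ the fraction $\prod_{j\ne i}U_j/U_j^{-i}$ of $a_i^\star$.

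Take one resource and two agents with unit values and demands $1/4$ and $1$. The PF allocation is $(1/4,3/4)$, so agent 1 receives $\frac34\cdot\frac14=\frac3{16}$. If it reports demand $1/2$, the PF allocation becomes $(1/2,1/2)$ and it receives $\frac12\cdot\frac12=\frac14$. This meets its true demand in full. The example does not contradict Cole et al. (2013), because these utilities are not homogeneous.

## 3 Serial Menu Mechanism

Each agent will receive its favorite bundle from a menu computed from the other agents' reports. This makes IC automatic, and the difficulty moves to feasibility. Agent $i$'s menu must leave room for agent $j$'s choice. That choice depends on $j$'s menu, and hence on the report of $i$, which $i$'s menu may not use.

We resolve this by simulating a market without agent $i$. The simulation is designed to overestimate how aggressively every other agent actually bids, whatever $i$ reports.

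### 3.1 Reference Prices

Define
$$P_m^{-i}=\frac1M+\max\Big\{\sum_{j\ne i}\frac{u_{j,m}(y_j)}{U_j^{-i}}\;:\;y\ge0,\ \sum_{j\ne i}y_j\le1\Big\}.\tag{1}$$
Define $P_m$ in the same way from all $N$ agents and the utilities $U_j$. The vector $P^{-i}$ does not depend on $u_i$. The vector $P$ is used only in the analysis.

**Lemma 1.** (a) $P_m=1/M+\sum_j u_{j,m}(a^\star_{j,m})/U_j$, and $\|P\|_1=N+1$.

(b) $P^{-i}\le P$ and $\|P-P^{-i}\|_1=1$ for every $i$.

(c) For each $m$, we have $P_m^{-i}\ge P_m/4$ for all but at most one $i$.

### 3.2 Serial Sharing of One Resource

A *bid curve* is a nonincreasing, right-continuous function $b:[0,\infty)\to[0,\infty]$ that is eventually zero. A *serial run* takes bid curves $b_j$, a price $p>0$, and a number $k\ge1$ of dummy agents.

All participants raise their quantity $y$ at the same rate, and the marginal price rises with the total load $L$. A real agent stops once its bid no longer exceeds the marginal price. The dummies never stop. Formally, $L$ is the continuous piecewise linear function with
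$$L(0)=0,\qquad L'(y)=k+\#\{j:b_j(y)>\pi(y)\},\qquad \pi(y)=p\,(1+L(y)).\tag{2}$$
It is constructed by letting the agents stop one after another. Agent $j$ is active on an interval $[0,\zeta_j)$, so $L(y)=ky+\sum_j\min\{\zeta_j,y\}$.

The *water level* $h\le1/k$ is defined by $L(h)=1$. The *response* of an arbitrary bid curve $b$ to the run is
$$R(b)=\text{length of }\{y\in[0,h):b(y)>\pi(y)\}.$$
Agent $j$'s share is $z_j=R(b_j)=\min\{\zeta_j,h\}$, and therefore
$$kh+\sum_j z_j=1.\tag{3}$$

**Lemma 2.** Consider two runs, the second marked by tildes.

(a) If $\tilde p\ge p$ and $\tilde k+\#\{j:\tilde b_j(y)>t\}\ge k+\#\{j:b_j(y)>t\}$ for all $y\ge0$ and $t>0$, then $\tilde\pi\ge\pi$.

(b) If the runs differ only in their bids and $\tilde b_j\ge b_j$ for all $j$, then $0\le R(b)-\tilde R(b)\le h-\tilde h$ for every bid curve $b$.

(c) If the runs differ only in their prices and $\Delta=|p-\tilde p|$, then for every bid curve $b$ and every set $T$ of agents,
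$$|pR(b)-\tilde p\tilde R(b)|\le\frac{3\Delta}k,\qquad\Big|\sum_{j\in T}(pz_j-\tilde p\tilde z_j)\Big|\le3\Delta.$$

Part (b) explains the dummies. When competition increases, no agent with an unchanged bid loses more than one dummy does, which is a $1/k$ share of the dummies' total loss.

### 3.3 Menu Design

Fix an integer $k\ge17$ and a scale $s\in(0,1]$, and put $g_{j,m}(y)=u'_{j,m}(sy)$. Given multipliers $\beta\in[0,\infty]^N$ and positive prices $p\in\mathbb R^M$, perform a serial run on each resource $m$ with price $p_m$ and bids $\beta_jg_{j,m}$. We use the convention $0\cdot\infty=0$. Agent $j$'s *simulated spending* is
$$S_j(\beta,p)=\sum_m p_mz_{j,m}.$$

**Lemma 3.** For each $i$ there is a vector $\beta^{-i}$, depending only on $u_{-i}$, such that $\beta_i^{-i}=0$ and, for all $j\ne i$,
$$S_j(\beta^{-i},P^{-i})\le\frac{16+1/N}k,\qquad S_j(\beta^{-i},P^{-i})\ge\frac{16}k\ \text{ if }\beta_j^{-i}<\infty.\tag{4}$$

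Let $\pi_m^{-i}$ and $h_m^{-i}$ be the price curve and water level of resource $m$ under $(\beta^{-i},P^{-i})$. Up to the water level, agent $i$ may buy along $\pi_m^{-i}$. Beyond it, the agent must outbid its simulated rivals. Define
$$d^{-i}_{j,m}(t)=\text{length of }\{y\in[0,1/k):\beta_j^{-i}g_{j,m}(y)>t\},$$
$$\rho_{i,m}=\inf\Big\{t\ge2P_m^{-i}:\sum_{j\ne i}d_{j,m}^{-i}(t)\le1\Big\},$$
with $\inf\emptyset=\infty$. A finite infimum is attained, since $d^{-i}_{j,m}$ is right-continuous. The marginal costs and the menu of agent $i$ are
$$c_{i,m}(y)=\begin{cases}\pi_m^{-i}(y),&0\le y<h_m^{-i},\\ (1+y)\rho_{i,m},&h_m^{-i}\le y<1/k,\\ \infty,&y\ge1/k,\end{cases}\qquad K_i=\Big\{y\ge0:\sum_m\int_0^{y_m}c_{i,m}\le\frac3k\Big\}.\tag{5}$$
These costs are in fictitious currency. The real budget $3/k$ is deliberately smaller than the simulated budget $16/k$.

For $\lambda\in[0,\infty]$, let $y_{i,m}(\lambda)$ be the length of $\{y:\lambda g_{i,m}(y)>c_{i,m}(y)\}$. Where $c_{i,m}$ is finite, it is bounded, strictly increasing and at least $P_m^{-i}$. Hence $y_i(\lambda)$ and its cost are continuous and nondecreasing in $\lambda$, and both vanish at $\lambda=0$.

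Let $\lambda_i$ be the least $\lambda$ at which the cost equals $3/k$, or $\infty$ if there is none. Set $y_i=y_i(\lambda_i)$. Then **$y_i$ maximizes $u_i(sy)$ over $K_i$**. Indeed, if $\lambda_i<\infty$, it exhausts the budget and maximizes $(\lambda_i/s)u_i(sy)$ minus the cost. If $\lambda_i=\infty$, it contains every unit of positive marginal utility and finite cost.

A single value of $k$ may serve an $O(1/k)$ fraction of the agents poorly, which can ruin a geometric mean. We therefore offer several menus.

> **Mechanism: Serial Menu ($f^{SM}$)**
>
> (1) Compute $P^{-i}$ for every agent $i$.
>
> (2) For $r=1,\dots,\lceil\log_2N\rceil+1$, compute the menus $K_i^{(r)}$ and choices $y_i^{(r)}$ with $k_r=78\cdot2^r$ and $s_r=2^{-r}/9$.
>
> (3) Give agent $i$ the bundle $s_ry_i^{(r)}$ of highest reported utility, breaking ties toward smaller $r$.

## 4 Theoretical Guarantees

### 4.1 Constant Nash Welfare Under Exact IC

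**Theorem 1.** For all $N$, $M$ and all separable concave utilities, $f^{SM}$ outputs a feasible allocation, is IC, and satisfies
$$\operatorname{NSW}\big(f^{SM}(u)\big)\ge\frac1{40000}\operatorname{NSW}(a^\star).$$

The constant is not optimized. The content of the theorem is that it is independent of $N$, $M$ and the utilities.

The proof, in Appendix C, rests on three propositions that hold for every $k\ge17$ and $s\in(0,1]$. The first says that every simulation overestimates every actual multiplier.

**Proposition 1 (Stability).** $\lambda_j\le\beta_j^{-i}$ for all $i\ne j$.

**Proposition 2 (Bounded Load).** $\sum_iy_{i,m}\le9$ for every $m$.

**Proposition 3 (Low Congestion).** There is a set $Z$ of resources with $\sum_{m\in Z}P_m\le39N/k$ such that $c_{i,m}\le3P_m$ on $[0,1/k)$ for all $i$ and all $m\notin Z$.

**Remark 1 (Complexity).** For piecewise linear utilities, the mechanism solves $N$ PF programs and then performs polynomially many arithmetic operations and square roots. See Appendix B.2.

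### 4.2 Exploitability Versus Individual Fairness

Theorem 1 concerns the geometric mean. The next result shows that it cannot be strengthened to hold agent by agent.

**Theorem 2.** Suppose a mechanism for thresholded linear utilities has individual guarantee $\alpha>0$ and relative exploitability at most $\epsilon$. Then
$$\epsilon\ge\alpha-3\sqrt{1/N+1/M}.$$
If the mechanism is IC, then $\alpha\le1/N+1/M$.

To match this bound, define the externality of a bundle $z\in[0,1]^M$ by
$$E_i(z)=\sum_{j\ne i}\log U_j^{-i}-\max\Big\{\sum_{j\ne i}\log u_j(a_j):a\ge0,\ \sum_{j\ne i}a_j\le\mathbf 1-z\Big\}\in[0,\infty].$$
Let $\varphi(t)=\min\{1,\alpha e^{1-t}\}$ and
$$Q_i=\{y:0\le y\le\varphi(E_i(z))\,z\ \text{ for some }z\in[0,1]^M\text{ with }E_i(z)\le1\}.$$
The set $Q_i$ does not depend on $u_i$. It is compact because $E_i$ is lower semicontinuous.

> **Mechanism: Truncated Partial Allocation ($f^\alpha$)**
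>
> (1) Compute a PF allocation $a^\star$.
>
> (2) Give agent $i$ a bundle of highest reported utility in $\{y\in Q_i:y\le a_i^\star\}$.

**Theorem 3.** For every $\alpha\in(0,1]$ and all separable concave utilities, $f^\alpha$ has individual guarantee $\alpha$ and relative exploitability at most $\alpha$.

Together, Theorems 2 and 3 show that the optimal frontier over markets of all sizes is the line $\epsilon=\alpha$. With linear utilities and no demands, by contrast, PA achieves $\alpha=1/e$ at $\epsilon=0$. The proofs are in Appendices D and E.

## 5 Conclusion

Private demands change what can be achieved without money. Exact IC remains compatible with a constant fraction of the optimal NSW. It is no longer compatible with a constant guarantee for each agent, and the exploitability that such a guarantee requires equals the guarantee itself.

The constant in Theorem 1 improves on equal division only in very large markets, and the best constant is unknown. Our proof also uses equal weights and separability. Whether either assumption can be removed remains open.

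## Appendix A. Proof of Lemma 1

We say that $q\ge0$ *supports* bundles $(a_j)_{j\in J}$ if, for each $j\in J$, we have $u_j(a_j)>0$ and $a_j$ maximizes $u_j(y)/u_j(a_j)-q\cdot y$ over $y\ge0$. Equivalently, $a_j$ maximizes $\log u_j(y)-q\cdot y$, since these two concave functions have the same directional derivatives at $a_j$. We use three standard facts.

- Comparing with $y=0$ gives $q\cdot a_j\le1$.
- The quantity $a_{j,m}$ maximizes $u_{j,m}(y)-u_j(a_j)q_my$. A strictly higher *effective price* $u_j(a_j)q_m$ gives a weakly smaller maximizer.
- By Lagrangian duality, a PF allocation is supported by a vector $q$ such that every resource with $q_m>0$ is exhausted.

**Lemma 4.** Let $q$ support $(a_j)_{j\in J}$, let $\tilde q$ support $(\tilde a_j)_{j\in J}$, and let $\mu\in(0,1]$. Suppose $\sum_{j\in J}\tilde a_{j,m}\le\sum_{j\in J}a_{j,m}$ whenever $\tilde q_m<\mu q_m$. Then $\mu u_j(\tilde a_j)\le u_j(a_j)$ for all $j\in J$.

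*Proof.* Suppose $\theta=\max_ju_j(\tilde a_j)/u_j(a_j)>1/\mu$, and let $T$ be the set of maximizers. Fix $m$ with $q_m>0$.

If $\theta\tilde q_m>q_m$, every $j\in T$ faces a strictly higher effective price, so $\tilde a_{j,m}\le a_{j,m}$. Otherwise $\tilde q_m<\mu q_m$, and every $j\notin T$ faces a strictly lower effective price, so $\tilde a_{j,m}\ge a_{j,m}$ for those agents. Using the hypothesis in the second case, both cases give $\sum_{j\in T}(\tilde a_{j,m}-a_{j,m})\le0$.

Since $q$ supports the bundles $a_j$,
$$0<|T|(\theta-1)\le\sum_{j\in T}q\cdot(\tilde a_j-a_j)\le0,$$
a contradiction. ∎

We now prove Lemma 1.

(a) By the supporting prices, a PF allocation attains the maximum in the definition of $P_m$. This gives the formula, and summing over $m$ gives $\|P\|_1=N+1$. Likewise $\|P^{-i}\|_1=N$.

(b) Apply Lemma 4 to the agents other than $i$, with $\mu=1$, with $a$ their PF allocation in the absence of $i$, and with $\tilde a=a^\star$. The hypothesis holds because $a$ exhausts every resource with $q_m>0$. Hence $U_j\le U_j^{-i}$, which gives $P^{-i}\le P$. The two norms differ by 1.

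(c) By the definition of $P$ and part (a), $\sum_{j\ne i}U_j^{-i}/U_j\le N$. Each of the $N-1$ terms is at least 1, so each is at most 2. Using $a^\star$ in (1) gives
$$P_m^{-i}\ge\frac1M+\frac12\sum_{j\ne i}\frac{u_{j,m}(a^\star_{j,m})}{U_j}.$$
At most one agent contributes more than half of the sum in (a). For every other $i$, the right side is at least $P_m/4$. ∎

## Appendix B. Properties of Serial Sharing

### B.1 Proof of Lemma 2

(a) We have $\tilde\pi(0)\ge\pi(0)$. Wherever $\tilde\pi<\pi$, equation (2) and the hypothesis give $\tilde\pi'\ge\pi'$. So $\pi-\tilde\pi$ cannot become positive. In particular, (2) has a unique solution.

(b) By (a), $\tilde L\ge L$. Hence $\tilde h\le h$ and $\tilde R(b)\le R(b)$. Let $W=L^{-1}$ and $\tilde W=\tilde L^{-1}\le W$. Then
$$W'(t)=\frac1{k+\#\{j:b_j(W(t))>p(1+t)\}},$$
and similarly for $\tilde W$. Since $\tilde b_j(\tilde W(t))\ge b_j(W(t))$, we get $\tilde W'\le W'$. Thus $W-\tilde W$ is nondecreasing, and it is at most $h-\tilde h$ on $[0,1]$.

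Take $y<R(b)$ and $t=L(y)<1$. Then $b(\tilde W(t))\ge b(y)>p(1+t)=\tilde\pi(\tilde W(t))$. Hence $\tilde R(b)\ge\tilde W(t)\ge y-(h-\tilde h)$. Letting $y\uparrow R(b)$ proves the claim, which is trivial if $R(b)=0$.

(c) Assume $\tilde p=p-\Delta$. By (a), $\tilde\pi\le\pi$. Lowering the price affects $L$ exactly as multiplying all bids by $p/\tilde p$ does, so also $\tilde L\ge L$ and $\tilde h\le h$. The inequality $2\tilde p=\tilde\pi(\tilde h)\le\pi(\tilde h)$ yields
$$k(h-\tilde h)\le1-L(\tilde h)\le2\Delta/p.\tag{6}$$

Write $R=R(b)$ and $\tilde R=\tilde R(b)$. Since $\tilde\pi\le\pi$, we have $\tilde R\ge\min\{R,\tilde h\}$. Therefore
$$pR-\tilde p\tilde R\le p(h-\tilde h)+\Delta\tilde R\le3\Delta/k.$$

For the other direction, only the case $\tilde R>R$ matters. Then $R<h$, so $b(R)\le\pi(R)$. For $y\in[R,\tilde R)$ we have $\tilde\pi(y)<b(y)\le\pi(R)$. Letting $y\uparrow\tilde R$ gives
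$$\tilde p\big(1+L(R)+k(\tilde R-R)\big)\le\tilde\pi(\tilde R)\le p(1+L(R)).$$
As $L(R)\le1$, it follows that $\tilde p\tilde R-pR\le\tilde p(\tilde R-R)\le2\Delta/k$.

Finally, let $n_j=\min\{z_j,\tilde h\}$. This is at most both $z_j$ and $\tilde z_j$, and $\sum_jn_j=L(\tilde h)-k\tilde h$. By (3), both $\sum_j(z_j-n_j)$ and $\sum_j(\tilde z_j-n_j)$ are at most $1-L(\tilde h)$. By (6), $p\,|\sum_{j\in T}(z_j-\tilde z_j)|\le2\Delta$. Adding $\Delta\sum_{j\in T}\tilde z_j\le\Delta$ completes the proof. ∎

### B.2 Proof of Lemma 3 and Remark 1

Fix $p=P^{-i}$ and $\beta_i=0$. We first show that $S_j$ is continuous in $\beta$.

Fix a resource and let $\beta^n\to\beta$. The bids converge at every $y>0$. The stopping points $\zeta^n$ are bounded, so consider any subsequential limit $\zeta$. Along that subsequence the loads converge to $L(y)=ky+\sum_j\min\{\zeta_j,y\}$. Put $\pi=p_m(1+L)$.

For $0<y<y'<\zeta_j$, passing to the limit gives $b_j(y)\ge\pi(y')>\pi(y)$. For $y>\zeta_j$, it gives $b_j(y)\le\pi(y)$. Monotonicity and right-continuity handle the endpoints. So $L$ solves (2), and uniqueness shows that the stopping points, water level and shares are continuous in $\beta$.

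Now identify $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism. Consider the map that adds $16/k-S_j$ to each coordinate $j\ne i$ and projects onto $[0,1]$. It has a fixed point by Brouwer's theorem. No such coordinate is zero there, because $\beta_j=0$ implies $S_j=0$. Hence $S_j\le16/k$, with equality when $\beta_j<\infty$. The construction does not involve $u_i$, so any fixed selection rule proves Lemma 3. ∎

For piecewise linear utilities, an ascending process also finds a vector satisfying (4). Let $\Gamma$ be the largest ratio of two positive slopes of one agent, and let $\eta=1/(2N^2)$.

1. Choose each $\beta_j$ so that agent $j$'s largest bid is $1/M$. All spendings are then zero.
2. While some $j\neq i$ has $\beta_j<\infty$ and $S_j<16/k$, multiply $\beta_j$ by $1+\eta$.
3. Once all positive bids of $j$ exceed $2N\ge2p_m$, set $\beta_j=\infty$. This changes no share.

On $[0,h]$ we have $\pi\le2p_m$ and $\pi'\ge kp_m$, so $R((1+\eta)b)\le R(b)+2\eta/k$. By Lemma 2(b), an update therefore raises $S_j$ by at most $2\eta N/k=1/(kN)$ and raises no other spending. The upper bound in (4) is preserved, and the lower bound holds at termination.

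There are $O(N^3\log(NM\Gamma))$ updates. Each serial run and each $\rho_{i,m}$ is computed by scanning breakpoints. The cost of $y_i(\lambda)$ is piecewise quadratic, so $\lambda_i$ needs one further scan and a square root. This proves Remark 1.

## Appendix C. Proof of Theorem 1

### C.1 Proof of Proposition 1

Write $(\beta,p)=(\beta^{-i},P^{-i})$ and $(\tilde\beta,\tilde p)=(\beta^{-j},P^{-j})$. We may assume $\beta_j<\infty$. By Lemma 1(b), $\|p-\tilde p\|_1\le2$. Let $\gamma$ be the coordinatewise maximum of $\beta$ and $\tilde\beta$, and let $T=\{l:\tilde\beta_l>\beta_l\}$.

Agents in $T$ bid the same under $\gamma$ and $\tilde\beta$. Lemma 2(b), Lemma 2(c) and (4) give, in turn,
$$\sum_{l\in T}S_l(\gamma,p)\le\sum_{l\in T}S_l(\tilde\beta,p)\le\sum_{l\in T}S_l(\tilde\beta,\tilde p)+6\le\frac{16|T|+1}k+6.$$
Every $l\in T\setminus\{i\}$ has $\beta_l<\infty$, so (4) gives $\sum_{l\in T}S_l(\beta,p)\ge16(|T|-1)/k$. For $l\notin T$, Lemma 2(b) gives $S_l(\gamma,p)\le S_l(\beta,p)$.

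Total spending at prices $p$ thus rises by at most $17/k+6\le7$ from $\beta$ to $\gamma$. By (3),
$$\sum_mp_m\big(h_m(\beta,p)-h_m(\gamma,p)\big)\le7/k.\tag{7}$$

Now hold the bid curves $\beta_jg_{j,m}$ fixed and let them respond to different runs. For multipliers $\xi$ and prices $q$, put
$$X(\xi,q)=\sum_mq_mR_m(\beta_jg_{j,m}),$$
where $R_m$ is the response to the run of resource $m$ under $(\xi,q)$. Then:

- $X(\beta,p)=S_j(\beta,p)\ge16/k$, by (4).
- $X(\gamma,p)\ge9/k$, by Lemma 2(b) and (7).
- $X(\tilde\beta,p)\ge9/k$, by Lemma 2(b), since $\tilde\beta\le\gamma$.
- $X(\tilde\beta,\tilde p)\ge3/k$, by Lemma 2(c).

The last runs are those that define agent $j$'s menu. By (5), $y_{j,m}(\beta_j)$ is at least the corresponding response, and every unit costs at least $\tilde p_m$. So $y_j(\beta_j)$ costs at least $3/k$, and $\lambda_j\le\beta_j$. ∎

### C.2 Proof of Proposition 2

Fix $m$. Every $y_{i,m}$ is at most $1/k$. We divide the agents into three groups.

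*Agents with $y_{i,m}>h_m^{-i}$.* Each such agent $j$ has $\rho_{j,m}<\infty$ and $\lambda_jg_{j,m}(y)>\rho_{j,m}$ for all $y<y_{j,m}$. If the group is nonempty, let $i$ minimize $\rho_{i,m}$ in it. By Proposition 1, $d_{j,m}^{-i}(\rho_{i,m})\ge y_{j,m}$ for every other member $j$. By the definition of $\rho_{i,m}$, the group takes at most $1+1/k$.

*Agents with $y_{i,m}\le h_m^{-i}$ and $P_m^{-i}\ge P_m/4$.* Consider an auxiliary run, marked by $\circ$, with price $P_m/4$, with $k-1$ dummies, and with the actual bids $\lambda_jg_{j,m}$ of all $N$ agents.

For each $i$ in this group, Proposition 1 and Lemma 2(a) give $\pi_m^{-i}\ge\pi^\circ$. Here the extra dummy makes up for the absence of $i$. Consequently
$$y_{i,m}\le\zeta_i^\circ,\qquad\pi^\circ(y_{i,m})\le\pi_m^{-i}(h_m^{-i})\le2P_m.$$
The second inequality says $L^\circ(y_{i,m})\le7$. If $\bar y$ is the largest quantity in the group, the group takes at most $\sum_i\min\{\zeta_i^\circ,\bar y\}\le L^\circ(\bar y)\le7$.

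*The remaining agents.* By Lemma 1(c), there is at most one.

The total is at most $8+2/k\le9$. ∎

### C.3 Proof of Proposition 3

Let $\hat\beta$ be the coordinatewise maximum of $\beta^{-1},\dots,\beta^{-N}$. For each $l$, choose $i\ne l$ with $\hat\beta_l=\beta_l^{-i}$. Lemmas 2(b), 2(c) and 1(b) give
$$S_l(\hat\beta,P)\le S_l(\beta^{-i},P)\le S_l(\beta^{-i},P^{-i})+\frac3k\le\frac{19.5}k.$$
Let $\hat h_m$ and $\hat z_{j,m}$ be the water levels and shares under $(\hat\beta,P)$. Summing over $l$ and using (3),
$$\sum_mP_m(1-k\hat h_m)\le19.5N/k.$$
So $Z=\{m:k\hat h_m\le1/2\}$ satisfies $\sum_{m\in Z}P_m\le39N/k$.

Take $m\notin Z$ and any $i$. The marginal price in this run is at most $2P_m$ up to the water level, and $\hat h_m>1/(2k)$. Hence, for $j\neq i$,
$$\hat z_{j,m}\ge\min\{d_{j,m}^{-i}(2P_m),\hat h_m\}\ge\tfrac12d_{j,m}^{-i}(2P_m).$$
The shares sum to less than $1/2$, so $\sum_{j\ne i}d_{j,m}^{-i}(2P_m)\le1$. Since $P_m\ge P_m^{-i}$, we get $\rho_{i,m}\le2P_m$. By (5), $c_{i,m}\le3P_m$ on $[0,1/k)$. ∎

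### C.4 Completing the Proof

*Feasibility.* By Proposition 2, all the candidate bundles $s_ry_i^{(r)}$ together use at most $\sum_r9s_r<1$ of each resource.

*Incentive compatibility.* Whatever agent $i$ reports, its bundle lies in $\bigcup_rs_rK_i^{(r)}$. This set depends only on the other reports, and the truthful report selects a best element of it.

*Welfare.* Let $Z_r$ be the set from Proposition 3 for $(k_r,s_r)$. Call agent $i$ *blocked at $r$* if
$$\sum_{m\in Z_r}u_{i,m}(a^\star_{i,m})>U_i/2.$$
By Lemma 1(a), at most $2\sum_{m\in Z_r}P_m\le N2^{-r}$ agents are blocked at $r$. In particular, none is blocked at the last index.

Let $r_i$ be the first index at which $i$ is not blocked. Then $\#\{i:r_i>r\}\le N2^{-r}$ for all $r\ge0$, so $\sum_ir_i\le2N$.

Put $\kappa_i=\max\{1,P\cdot a_i^\star\}$ and $r=r_i$. Consider the bundle equal to $a^\star_{i,m}/(k_r\kappa_i)$ outside $Z_r$ and zero on $Z_r$. By Proposition 3, it lies in $K_i^{(r)}$. By concavity,
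$$u_i\big(f_i^{SM}(u)\big)\ge\frac{s_r}{k_r\kappa_i}\cdot\frac{U_i}2=\frac{U_i}{1404\cdot4^{r_i}\kappa_i}.$$
Since $\log\max\{1,t\}\le t/e$ for $t\geq0$, we have $\sum_i\log\kappa_i\le(N+1)/e\le3N/(2e)$. Taking geometric means, the loss is at most $1404\cdot16\cdot e^{3/(2e)}<40000$. ∎

## Appendix D. Proof of Theorem 2

Fix $\eta>0$. Take $c\in(0,1/N)$ so small that $\alpha':=\alpha(1-Nc)/(1+\eta)>c$. For each resource $t$, define the thresholded linear type
$$\theta_t(y)=\frac{\min\{y_t,c\}}c+\frac\eta M\sum_{m\ne t}y_m,\qquad y\in[0,1]^M.$$
Fix an agent $i$, and fix types of this form for all other agents. Let $K$ be the set of bundles that $i$ can obtain by some report.

**Step 1: for every nonzero $v\ge0$, some $y\in K$ has $v\cdot y\ge\alpha'\|v\|_1$.** Let $i$ report values $v$ and demands 1. Let $q$ be the supporting PF prices, so that $\|q\|_1\le N$.

Every other agent $j$ has $U_j\ge1$. Indeed, if $j$ has type $\theta_t$ and receives less than $c$ of resource $t$, then $1/(cU_j)\le q_t\le N$.

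Suppose $v_m>\eta U_i/M$ and $a^\star_{i,m}<1$. Then $q_m>\eta/M$. So resource $m$ is exhausted, and the only other agents holding it have type $\theta_m$ and hold at most $c$ each. Thus $a^\star_{i,m}\ge1-Nc$ whenever $v_m>\eta U_i/M$.

It follows that $U_i\ge(1-Nc)\|v\|_1-\eta U_i$. The individual guarantee now proves the claim.

**Step 2: for an average $t$, some large bundle in $K$ meets the demand for $t$.** Define
$$A_t=\sup\{\|y\|_1:y\in K,\ y_t\ge c\}.$$
Step 1, applied to the $t$-th unit vector, gives $0<A_t\le M$. Now apply Step 1 with $v_t=1/A_t$. The resulting $y$ has $A_t\ge\|y\|_1$ whenever $y_t\ge c$. Therefore
$$\alpha'\|v\|_1\le\sum_t\frac{y_t}{A_t}\le c\|v\|_1+1.$$
So $\sum_t1/A_t\le1/(\alpha'-c)$. By the arithmetic–harmonic mean inequality, $\frac1M\sum_tA_t\ge M(\alpha'-c)$.

**Step 3: averaging.** By misreporting, an agent of type $\theta_t$ can approach a utility of at least $1+\eta(A_t-1)/M$. Draw all agents' indices $t$ independently and uniformly. Since $K$ depends only on the other agents' types,
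$$(1+\epsilon)\,\mathbb E\big[u_i(f_i(u))\big]\ge1+\eta(\alpha'-c-1/M)\quad\text{for every }i.$$
Every allocation has total utility at most $N+\eta$. Summing over $i$ and letting $c\to0$ gives, with $\delta=1/N+1/M$,
$$\epsilon\Big(1+\frac\eta N\Big)\ge\frac{\alpha\eta}{1+\eta}-\eta\delta.$$

If $\epsilon=0$, divide by $\eta$ and let $\eta\to0$ to obtain $\alpha\le\delta$. In general, $\alpha\le1$ by the optimality of PF, so we may assume $\epsilon\le1$. Then $\epsilon\ge\alpha-1/\eta-2\eta\delta$. Choosing $\eta=(2\delta)^{-1/2}$ gives $\epsilon\ge\alpha-3\sqrt\delta$. ∎

## Appendix E. Proof of Theorem 3

Feasibility holds because each bundle is at most $a_i^\star$. Fix $i$, normalize $U_i=1$, and write $E=E_i$. Let $q$ be the supporting PF prices. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

Suppose $\tilde q$ supports $(\tilde a_j)_{j\ne i}$, and $z\geq0$ satisfies $z+\sum_{j\ne i}\tilde a_j\le\mathbf 1$ with equality wherever $\tilde q_m>0$. Summing the inequalities $\log u_j(a_j)\le\log u_j(\tilde a_j)+\tilde q\cdot(a_j-\tilde a_j)$ shows that $\tilde a$ attains the maximum in $E(z)$, and that
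$$E(z')\ge E(z)+\tilde q\cdot(z'-z)\quad\text{for all }z'\in[0,1]^M.\tag{8}$$
Taking $z'=0$ gives $E(z)\le\tilde q\cdot z$. In particular, $E(a_i^\star)\le1$, so $\alpha a_i^\star\in Q_i$. Concavity then gives the individual guarantee.

Every misreport yields a bundle in $Q_i$. It therefore suffices to find $y^\circ\in Q_i$ with $y^\circ\le a_i^\star$ and $u_i(y')\le(1+\alpha)u_i(y^\circ)$ for all $y'\in Q_i$.

**Step 1: an auxiliary market.** For $(\tau,\mu)\in[\alpha,1]\times[0,1]$, consider the concave program
$$\max_{z,\tilde a\ge0}\ \frac\mu\tau u_i\big((\tau z)\wedge a_i^\star\big)+\sum_{j\ne i}\log u_j(\tilde a_j)\quad\text{s.t.}\quad z+\sum_{j\ne i}\tilde a_j\le\mathbf 1.$$
An optimal dual vector $\tilde q$ supports the $\tilde a_j$, and $\tau z$ maximizes $\mu u_i(y\wedge a_i^\star)-\tilde q\cdot y$ over $y\ge0$. Complementary slackness gives $\|\tilde q\|_1\le N+1/\alpha$.

The optimal primal–dual pairs thus form a nonempty, convex, uniformly bounded set whose graph in $(\tau,\mu)$ is closed. The utilities $u_j(\tilde a_j)$ are unique by strict concavity of the logarithm. Hence $t=E(z)$ is a continuous function of $(\tau,\mu)$, while $\sigma=\tilde q\cdot z$ ranges over a compact interval with closed graph.

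Apply Kakutani's theorem to
$$(\tau,\mu)\mapsto\big(\varphi(\min\{t,1\}),\ \Pi_{[0,1]}(\mu+1-\sigma)\big),$$
where $\Pi$ denotes projection. A fixed point has $\mu>0$, because $\mu=0$ forces $\sigma=0$. We obtain an optimal pair with
$$t\le\sigma\le1,\qquad\tau=\varphi(t),\qquad\mu=1\ \text{ or }\ \sigma=1.\tag{9}$$

**Step 2: removing the truncation.** Call resource $m$ *cheap* if $\tilde q_m<\mu q_m$. The slope of $u_{i,m}$ below $a^\star_{i,m}$ is at least $q_m$. So on a cheap resource, $z_m\ge\tau z_m\ge a^\star_{i,m}$. As PF exhausts this resource,
$$\sum_{j\ne i}\tilde a_{j,m}\le\sum_{j\ne i}a^\star_{j,m}.$$
Lemma 4 gives $\mu u_j(\tilde a_j)\le U_j$ for all $j\ne i$.

On a cheap resource, therefore,
$$u_j(\tilde a_j)\tilde q_m<u_j(\tilde a_j)\mu q_m\le U_jq_m,$$
so $\tilde a_{j,m}\ge a^\star_{j,m}$. This forces $\tilde a_{j,m}=a^\star_{j,m}$ for all $j\ne i$, and $z_m=\tau z_m=a^\star_{i,m}$. The quantity $\tilde a_{j,m}$ is optimal at the two outer effective prices in the last display, so it is also optimal at the middle one.

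It follows that $\bar q=\tilde q\vee\mu q$ supports the $\tilde a_j$ and satisfies (8). Moreover, $\tau z$ maximizes $\mu u_i(y\wedge a_i^\star)-\bar q\cdot y$. Put $\bar\sigma=\bar q\cdot z\ge\sigma$. If $\tau<1$, then $z$ vanishes on cheap resources, so $\bar\sigma=\sigma$.

Let $y^\circ=(\tau z)\wedge a_i^\star$, which lies in $Q_i$ by (9). It differs from $\tau z$ only where $\bar q_m=0$, so $\bar q\cdot y^\circ=\tau\bar\sigma$. Beyond $a^\star_{i,m}$, the slope of $\mu u_{i,m}$ is at most $\mu q_m\le\bar q_m$. Hence
$$\mu\big(u_i(y)-u_i(y^\circ)\big)\le\bar q\cdot y-\tau\bar\sigma\quad\text{for all }y\ge0.\tag{10}$$

**Step 3: the truthful utility.** We claim that
$$\mu u_i(y^\circ)\ge1-(1-\tau)\bar\sigma.\tag{11}$$
If $\sigma=1$, take $y=0$ in (10) to get $\mu u_i(y^\circ)\ge\tau\bar\sigma$. This implies (11), since either $\bar\sigma=1$, or $\tau=1$ and $\bar\sigma\ge1$.

Otherwise $\mu=1$. Then $u_j(\tilde a_j)\le U_j$ for all $j\ne i$, so $E(z)\ge E(a_i^\star)$. By (8), $\bar q\cdot a_i^\star\le\bar\sigma$. Taking $y=a_i^\star$ in (10) gives (11).

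**Step 4: the gain from a misreport.** Let $y'\le\varphi(t')z'$ with $t'=E(z')\le1$. By (8) and (10),
$$\mu\big(u_i(y')-u_i(y^\circ)\big)\le G(\bar\sigma),\qquad G(\xi)=\varphi(t')(t'-t+\xi)-\tau\xi.$$
Note that $G(0)\le\alpha t'e^{1-t'}\le\alpha$.

If $\tau=1$, then $G$ is nonincreasing, so $G(\bar\sigma)\le\alpha$.

If $\tau<1$, then $\tau=\alpha e^{1-t}$ and $\bar\sigma\in[0,1]$. Since $0\le1+t'-t\le e^{t'-t}$, we have $G(1)\le0$. As $G$ is affine, $G(\bar\sigma)\le\alpha(1-\bar\sigma)$.

In both cases, (11) gives $G(\bar\sigma)\le\alpha\mu u_i(y^\circ)$. Thus $u_i(y')\le(1+\alpha)u_i(y^\circ)$. ∎
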